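# Doing without colors: a 3/2-approximation for metric balanced tour covers and a 2-approximation for metric three-dimensional matching

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of covering a finite metric space by disjoint tours of minimum total length, where every tour must visit a balanced set of points. The balanced sets may be the zero sets of any proper function in the sense of Goemans and Williamson. Special cases are the traveling salesman problem, the Steiner multicycle problem, and covering by tours whose sizes are divisible by k. We prove that the bound 3/2 of Christofides and Wolsey holds for this entire class, relative to the cut relaxation. Adding a matching to the primal-dual forest does not suffice: that heuristic has worst-case ratio exactly 5/3. As a consequence, we obtain a 2-approximation for metric three-dimensional matching with perimeter costs, improving on 8/3. More generally, the ratio 4(1−1/k) for metric exact cycle, path and tree partitioning drops to 3(1−1/k).

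**Keywords** Three-dimensional matching · Constrained forest problem · Cycle cover · Parity correction · Approximation

## 1 Introduction

An instance of the *balanced tour cover problem* BTC consists of a finite set $V$ of points, non-negative symmetric distances $d(u,v)$ that satisfy the triangle inequality, and a family of subsets of $V$ called *balanced*. The family is given by a membership oracle and obeys three rules:

- $V$ is balanced.
- The complement of a balanced set is balanced.
- The union of two disjoint balanced sets is balanced.

Equivalently, the indicator function of the unbalanced sets is a *proper function* (Goemans and Williamson 1995). The rules imply that $B\setminus A$ is balanced whenever $A\subseteq B$ are both balanced. We have to partition $V$ into balanced sets and choose a tour through each of them, so that the total length is minimum. A tour through one point has length 0, and a tour through two points $u,v$ has length $2d(u,v)$.

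We arrive at BTC from the two-to-one assignment problem of Goossens et al. (2012). There, $2n$ red and $n$ green points of a metric space must be grouped into red-red-green triples of minimum total perimeter. Goossens et al. obtain a 4/3-approximation from two heuristics. One solves a transportation problem between the red and the green points, and the other starts by matching the red points. They observe that their analysis depends on the colors, and they ask about the uncolored problem, in which any three of $3n$ points may form a triple. We call that problem Δ-3DM.

Their two heuristics can be read as the two halves of Christofides' algorithm. The transportation edges form a forest of red-green-red paths, and the matching pairs up exactly the points of odd degree in this forest. Together they form tours of total length at most OPT, along which the colors repeat with period three. Cutting these tours into consecutive triples loses a factor of at most 4/3. Thus the colors supply *a forest whose parities are cheap to correct*. The subject of this paper is how to find such a forest without colors.

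The question is the same for every family of balanced sets. Here are some examples.

**Traveling salesman.** If only $\emptyset$ and $V$ are balanced, then BTC is the metric traveling salesman problem (TSP).

**Groups of equal size.** Call a set balanced if its size is divisible by $k$. The resulting tours can be cut into groups of exactly $k$ points. The case $k=3$ leads to Δ-3DM.

**Collaborative transport.** Several companies share closed routes, and all locations of one company must lie on the same route. A set is balanced if it splits no company. This is the Steiner multicycle problem of Pereira et al. (2018).

**Rebalancing.** Every point has a surplus or a deficit of some good, and these sum to zero. A closed route is admissible if its own surpluses and deficits cancel.

We briefly review what is known. For the TSP, Christofides (1976) and Serdyukov (1978) achieve the ratio 3/2, and Wolsey (1980) shows that this ratio holds against the cut relaxation. Karlin et al. (2021) were the first to get below 3/2, by about $10^{-36}$.

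For arbitrary proper functions, Goemans and Williamson (1995) compute a forest with balanced components, and doubling it gives a 2-approximation for BTC. From this forest they derive the ratio $4(1-1/k)(1-1/|V|)$ for partitioning a metric space into cycles, paths or trees on exactly $k$ points. In particular, their work already contains a constant ratio for Δ-3DM, namely 8/3. For some small $k$, matchings do better: the case $k=2$ is solvable exactly, and Monnot and Toulouse (2008) obtain 3/2 for paths with $k=4$.

For the Steiner multicycle problem, Pereira et al. (2018) give the ratio 4 and Fernandes et al. (2022) give the ratio 3. The factor 2 for the Steiner forest problem was broken by Ahmadi et al. (2025); see also Gupta and Traub (2025). Doubling a forest cannot prove a ratio below 2 for BTC, however, since it may lose a factor 2 even on an optimal forest.

### 1.1 Our results

All distances in this paper satisfy the triangle inequality. We prove the following.

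- Adding a minimum weight matching to the forest of Goemans and Williamson is a 5/3-approximation algorithm for BTC, and this analysis is tight (Sect. 3.1).
- BTC has a deterministic polynomial time 3/2-approximation algorithm, and its cut relaxation has integrality gap at most 3/2 (Sect. 3.2). This is our main result. Any smaller ratio would also improve on Christofides' ratio for the TSP.
- Δ-3DM has a 2-approximation algorithm. Exact cycle, path and tree partitioning have $3(1-1/k)$-approximation algorithms, also when $k$ is part of the input (Sect. 4).

For Δ-3DM we do not reach the ratio 4/3 that is known with two colors (Goossens et al. 2012) and with three colors (Crama and Spieksma 1992). Section 5 describes an obstacle. Table 1 compares our bounds with the best earlier bounds known to us, omitting factors $1-O(1/|V|)$.

**Table 1** Worst-case ratios

| Problem | Earlier | This paper |
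|---|---|---|
| BTC, including Steiner multicycle | 2 (follows from Goemans and Williamson 1995) | 3/2 |
| Δ-3DM | 8/3 (Goemans and Williamson 1995) | 2 |
| Exact cycle, path and tree partitioning, general $k$ | $4(1-1/k)$ (Goemans and Williamson 1995) | $3(1-1/k)$ |
| Network design with requirements in $\{0,r\}$, $r$ even, parallel edges allowed | 2 (Jain 2001) | 3/2 |

## 2 A lower bound for BTC

An *edge* is a pair of distinct points, and $\delta(S)$ is the set of edges with exactly one end in $S$. For a vector $x$ indexed by edges, we write $x(\delta(S))=\sum_{e\in\delta(S)}x_e$ and $d(x)=\sum_e d(e)x_e$. The length of a multiset $F$ of edges is $d(F)$. The cut relaxation of BTC is

$$
\begin{aligned}
\min\quad & d(x)\\
\text{s.t.}\quad & x(\delta(S))\ge 2 && \text{for all unbalanced } S\subseteq V,\\
& x_e\ge 0 && \text{for all edges } e.
\end{aligned}
\tag{1}
$$

We denote its value on instance $I$ by $\mathrm{LP}(I)$. In any solution of BTC, an unbalanced set is not a union of tours, so some tour crosses it at least twice. Hence $\mathrm{LP}(I)\le \mathrm{OPT}(I)$.

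Consider any rational vector $x\ge0$. Call two points *equivalent* if $x(\delta(S))\ge2$ for every set $S$ that contains exactly one of them. This is an equivalence relation, and we refer to its classes as the *classes* of $x$. A set *splits* a class if it contains some but not all of its points. By definition,

$$
x(\delta(S))\ge 2\quad\text{whenever } S \text{ splits a class.}\tag{2}
$$

**Lemma 2.1** *One can compute in polynomial time an ordering $R_1,\dots,R_m$ of the classes of $x$, and sets $U_1,\dots,U_m$, with the following properties.*

1. *$U_i$ is a union of classes. It contains $R_i$, and it contains no $R_j$ with $j>i$.*
2. *$x(\delta(U_i))<2$.*

*Moreover, the following are equivalent: $x$ is feasible for (1); all $U_i$ are balanced; all $R_i$ are balanced.*

*Proof* Compute a cut tree for the capacities $x$ (Gomory and Hu 1961). This is a weighted tree on $V$ with two properties. The weight of a tree edge is the $x$-value of the cut obtained by deleting it. The minimum value of a cut between two points is the smallest weight on the tree path between them.

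The classes are therefore the components that remain after deleting all tree edges of weight less than 2. Shrink every class, root the resulting tree, and number the classes so that each comes after all its descendants. Let $U_i$ be the union of $R_i$ and its descendants. Both properties follow; note that $U_m=V$.

If $x$ is feasible, then every $U_i$ is balanced by property 2. If every $U_i$ is balanced, then so is every $R_i$, because it arises from $U_i$ by removing the disjoint sets $U_j$ of its children. If every $R_i$ is balanced, then every unbalanced set splits a class, and $x$ is feasible by (2). □

Thus, if $x$ is infeasible, then one of the sets $U_i$ gives a violated constraint. Hence (1) can be solved in polynomial time by the ellipsoid method (Grötschel et al. 1988). This use of cut trees for separation is due to Gabow et al. (1998).

## 3 Approximation results for BTC

We discuss two heuristics. Each builds a multiset $F$ of edges such that all components of $(V,F)$ are balanced, and both finish in the same way.

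Let $Q$ be the set of points of odd degree in $F$, and compute a minimum weight perfect matching $M$ on $Q$. All degrees in $F+M$ are even. Its components are unions of components of $F$, so they are balanced. Shortcutting an Euler tour in every component gives a solution of length at most $d(F)+d(M)$.

Following Wolsey (1980), we bound $d(M)$ by the theorem of Edmonds and Johnson (1973). For metric distances it states that

$$
d(M)\le d(z)\quad\text{for every } z\ge0 \text{ with } z(\delta(S))\ge1 \text{ whenever } |S\cap Q| \text{ is odd.}\tag{3}
$$

For the TSP one takes $z=x/2$, where $x$ solves (1). For BTC this choice may fail, since a set $S$ with $|S\cap Q|$ odd can be balanced, and then (1) says nothing about $x(\delta(S))$.

### 3.1 The forest-and-match heuristic

Heuristic FM takes for $F$ the forest computed by the primal-dual algorithm of Goemans and Williamson (1995). Its components are balanced, and deleting any edge breaks a component into two unbalanced parts. Its length is at most twice the value of (1) with right-hand sides 1. In our notation, $d(F)\le\mathrm{LP}(I)$.

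The analysis resembles that of Christofides' algorithm for paths (Hoogeveen 1991; An et al. 2015). Let $x$ be optimal for (1), let $\chi^F$ be the incidence vector of $F$, and put $z=(\chi^F+x)/3$. Consider a set $S$ with $|S\cap Q|$ odd. Then $F$ has an odd number of edges in $\delta(S)$.

If this number is at least three, then $z(\delta(S))\ge1$. If it is one, then $S$ consists of whole components of $F$ together with one unbalanced part of another component. Hence $S$ is unbalanced, so $x(\delta(S))\ge2$, and again $z(\delta(S))\ge 1$. Now (3) gives

$$
\mathrm{FM}(I)\le d(F)+\tfrac13\bigl(d(F)+\mathrm{LP}(I)\bigr)\le\tfrac53\,\mathrm{LP}(I).\tag{4}
$$

The factor in (4) cannot be lowered. Take three paths of $\ell+1$ edges that start at a common point $c$, are otherwise disjoint, and end at $z_1,z_2,z_3$. Join $z_1,z_2,z_3$ by a triangle. To each of the other $3\ell+1$ points $a$, attach a pendant point $a'$. Let $d$ be the shortest path distance in this graph $G$. A set is balanced if it splits neither $\{z_1,z_2,z_3\}$ nor any pair $\{a,a'\}$. Giving each of these sets its own tour shows that $\mathrm{OPT}(I)\le6\ell+5$.

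In the primal-dual algorithm all edges of $G$ become tight at the same moment. The algorithm may select the three paths first and then the pendant edges. No edge of this spanning tree can be deleted, so FM returns a single tour.

This tour corresponds to a closed walk through all points of $G$. The walk uses every pendant edge a positive even number of times. Consequently the edges of any one of the three paths have multiplicities of equal parity. Since $c$ has even degree, this parity is even for at least one path. On each path at most one edge is unused. Therefore

$$
\mathrm{FM}(I)\ge 2(3\ell+1)+2\ell+\ell+\ell=10\ell+2.
$$

We have shown the following.

**Theorem 3.1** *Heuristic FM is a polynomial time 5/3-approximation algorithm for BTC. With unfavorable tie-breaking, $\mathrm{FM}(I)/\mathrm{OPT}(I)$ comes arbitrarily close to 5/3.*

### 3.2 The peel-and-match heuristic

By (2), the vector $x/2$ does satisfy the condition in (3) if every class of $x$ contains an even number of points of $Q$. A separate spanning tree for each class would have this property. But different classes may rely on the same part of $x$ for their connectivity, so separate trees cannot simply be charged to $x$.

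Heuristic PM therefore treats the classes one at a time, and it lets each class travel through the earlier ones for free. Every passage enters and leaves an earlier class, and this preserves the parity condition.

1. Compute an optimal solution $x$ of (1), and order its classes $R_1,\dots,R_m$ as in Lemma 2.1.
2. For $i=1,\dots,m$ do the following. Call an edge *free* if both its ends lie in the same class $R_h$ with $h<i$. Let $d_i$ be the shortest path distance on $V$ when free edges have length 0 and all other edges keep their length. Compute a minimum spanning tree $T_i$ on $R_i$ under $d_i$. For every edge of $T_i$, take a corresponding shortest path and add its non-free edges to $F$.
3. Add the matching $M$ and shortcut.

Here $F$ starts empty, and edges are added with multiplicity. Hence

$$
d(F)=\sum_{i=1}^m d_i(T_i).\tag{5}
$$

**Lemma 3.2** *Every class lies within one component of $F$ and contains an even number of points of $Q$.*

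*Proof* The first statement follows by induction on $i$. The two ends of a free edge in round $i$ are already connected in $F$. After round $i$, the two ends of every edge of $T_i$ are therefore connected as well.

For the second statement, fix a class $R$ and a path $P$ chosen in Step 2. Both ends of $P$ lie in the same class, so $R$ contains both of them or neither. The degrees in $P$ of the points of $R$ thus have an even sum. Omitting a free edge lowers this sum by 0 or 2, since its ends also lie in a common class. Adding over all paths shows that $\sum_{v\in R}\deg_F(v)$ is even. □

The components of $F$ are unions of classes, and so they are balanced by Lemma 2.1. Furthermore, a set $S$ with $|S\cap Q|$ odd must split a class. From (2) and (3) we get

$$
d(M)\le\tfrac12\,d(x).\tag{6}
$$

It remains to bound (5). To *split off* two edges $su$ and $sv$ of a multigraph means to replace them by the edge $uv$, or to delete them if $u=v$. This operation does not increase the size of any cut. We need the following theorem of Lovász (1976), which is also a special case of a theorem of Mader (1978).

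> Let $s$ be a node of a multigraph in which all degrees are even. Then all edges at $s$ can be split off in pairs, without changing the size of a minimum cut between any two nodes other than $s$.

The theorem applies to non-negative rational capacities, by scaling them to even integers.The induction in the next proof, which takes a tree inside a set with small boundary and then shrinks that set, follows the approach of Chekuri and Shepherd (2009) to packing Steiner forests in Eulerian graphs. What we add is that the forest can be made to obey the parity condition of Lemma 3.2 at no extra cost.

**Lemma 3.3** *The edges chosen in Step 2 satisfy $d(F)\le d(x)$.*

*Proof* Put $V_i=R_i\cup\dots\cup R_m$. For $i=1,\dots,m$ we construct a non-negative rational vector $x^i$ on the edges inside $V_i$ with the following properties. Cuts of $x^i$ are taken within $V_i$.

(a) $x^i(\delta(S))\ge2$ for every $S\subseteq V_i$ that splits a class.

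(b) $x^i(\delta(U_j\cap V_i))<2$ for all $j\ge i$.

(c) $\sum_{h<i}d_h(T_h)+d_i(x^i)\le d(x)$.

Since $d_1=d$, we can start with $x^1=x$. Now suppose that $x^i$ is given. We first show that the edges inside $R_i$ pay for $T_i$:

$$
d_i(T_i)\le\sum_{e\subseteq R_i}d_i(e)\,x^i_e.\tag{8}
$$

By Lemma 2.1 we have $U_i\cap V_i=R_i$, so (b) gives $x^i(\delta(R_i))<2$. Consider a partition of $R_i$ into $p\ge2$ non-empty parts $S_1,\dots,S_p$. Every part splits $R_i$. By (a), the edges between different parts have total $x^i$-value

$$
\tfrac12\Bigl(\sum_{h=1}^p x^i(\delta(S_h))-x^i(\delta(R_i))\Bigr)\ \ge\ p-1.\tag{7}
$$

For $t\ge0$, let $p(t)$ be the number of components of the graph on $R_i$ formed by the edges with $d_i(e)\le t$. A minimum spanning tree has exactly $p(t)-1$ edges longer than $t$. All edges between different components are longer than $t$, so (7) yields

$$
d_i(T_i)=\int_0^\infty (p(t)-1)\,dt\ \le\ \int_0^\infty\sum_{e\subseteq R_i:\ d_i(e)>t}x^i_e\ dt .
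$$

The last expression is the right-hand side of (8).

If $i<m$, we construct $x^{i+1}$ as follows. Delete the edges inside $R_i$ and shrink $R_i$ to a single node $s$. Then split off all edges at $s$ according to Lovász's theorem, and remove $s$. We check the three properties.

Shrinking does not decrease the minimum cut between two points of $V_{i+1}$, and the splitting preserves it. This proves (a).

For $j>i$, the set $U_j\cap V_i$ either contains $R_i$ or is disjoint from it. Its cut value is therefore unchanged by the shrinking, and it is not increased by the splitting. This proves (b).

For (c), give the edge $su$ the length $d_i(u,R_i)=\min_{r\in R_i}d_i(u,r)$. Then shrinking makes no edge longer. The edges inside $R_i$ are free in round $i+1$, so

$$
d_{i+1}(u,v)\le\min\{\,d_i(u,v),\ d_i(u,R_i)+d_i(v,R_i)\,\}.
$$

Hence an edge of $x^{i+1}$ that was created by splitting is no longer under $d_{i+1}$ than the two edges it replaces, and the other edges do not become longer either. It follows that

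$$
d_{i+1}(x^{i+1})\le d_i(x^i)-\sum_{e\subseteq R_i}d_i(e)\,x^i_e .
$$

Together with (8), this proves (c) for $i+1$.

Finally, (c) and (8) for $i=m$ give $\sum_{i}d_i(T_i)\le d(x)$. The lemma follows from (5). □

Splitting off occurs only in the analysis. The heuristic itself needs one linear program, one cut tree, shortest paths, minimum spanning trees and one matching. Lemma 3.3 and (6) give

$$
\mathrm{PM}(I)\le d(F)+d(M)\le\tfrac32\,\mathrm{LP}(I).\tag{9}
$$

If only $\emptyset$ and $V$ are balanced, then there is a single class and PM is Christofides' algorithm. The instances of Cornuéjols and Nemhauser (1978) therefore show that the factor in (9) is tight for PM. This completes the proof of our main theorem.

**Theorem 3.4** *For every metric and every family of balanced sets, heuristic PM computes in polynomial time a solution of BTC of length at most $\frac32\mathrm{LP}(I)$. In particular, BTC and the metric Steiner multicycle problem have 3/2-approximation algorithms, and the integrality gap of (1) is at most 3/2.*

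The theorem also applies to network design. Suppose that we are given a connected graph with non-negative edge costs, some pairs of nodes, and an even number $r\ge2$. We may buy any number of copies of each edge, and each pair must be joined by $r$ edge-disjoint paths.

Use the shortest path metric, and call a set balanced if it separates no pair. An optimal network, scaled by $2/r$, is feasible for (1). Run PM, replace every edge of its tours by a shortest path, and buy $r/2$ copies of the result. Every cut that separates a pair then contains at least $r$ edges, and the cost is at most $\frac r2\cdot\frac32\cdot\frac2r\,\mathrm{OPT}$.

**Corollary 3.5** *Network design with edge-connectivity requirements in $\{0,r\}$ has a polynomial time 3/2-approximation algorithm if $r$ is even and parallel edges are allowed.*

## 4 Groups of equal size

Let $k\ge2$ divide $|V|$. In *exact cycle partitioning* we cover $V$ by disjoint tours on exactly $k$ points each, and we minimize the total length. *Exact path partitioning* and *exact tree partitioning* are defined in the same way. For $k=3$ the cycle version is Δ-3DM. The path version then charges each triple its two shortest sides, which is the cost used by Magyar et al. (2000).

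Let $I$ be the instance of BTC in which a set is balanced if its size is divisible by $k$. Run PM on $I$. As in Goemans and Williamson (1995), we cut each tour into paths on $k$ points by deleting every $k$-th edge. There are $k$ ways to do this, and every edge is deleted in exactly one of them. Taking the best way for each tour gives paths of total length

$$
L\le\Bigl(1-\frac1k\Bigr)\mathrm{PM}(I)\le\frac32\Bigl(1-\frac1k\Bigr)\mathrm{LP}(I).\tag{10}
$$

For the cycle version we close every path. By the triangle inequality the cost is at most $2L$. An optimal cycle partition is feasible for (1), so $\mathrm{LP}(I)\le\mathrm{OPT}$.

For the path and tree versions we return the paths themselves, at cost $L$. An optimal solution has an edge in $\delta(S)$ for every unbalanced $S$. Twice its incidence vector is thus feasible for (1), so $\mathrm{LP}(I)\le2\,\mathrm{OPT}$.

In all three cases (10) gives the same ratio.

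**Theorem 4.1** *Metric exact cycle, path and tree partitioning have polynomial time $3(1-1/k)$-approximation algorithms, also when $k$ is part of the input. In particular, Δ-3DM has a polynomial time 2-approximation algorithm.*

## 5 Conclusion

We close with some remarks on the scope of these results.

First, colors can be brought back. Suppose that $np$ red and $nq$ green points must be grouped into $n$ tours, each with $p$ red and $q$ green points. This is the $p$-to-$q$ assignment problem of Goossens et al. (2012), with tour costs in place of their clique costs.

Shortcutting an optimal solution to one color shows that (10) yields red paths on $p$ points and green paths on $q$ points, of total length at most $\frac32(2-\frac1p-\frac1q)\mathrm{OPT}$. For a red path $A$ and a green path $B$, put

$$
y_{AB}=\sum_K \frac{|A\cap K|\,|B\cap K|}{pq},
$$

where $K$ runs over the optimal tours. The matrix $y$ is doubly stochastic. If $A$ and $B$ both meet $K$, then their distance is at most half the length of $K$. Hence a minimum weight assignment links the red paths to the green paths at cost at most $\mathrm{OPT}/2$. Doubling the resulting trees gives the ratio $7-3/p-3/q$.

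Secondly, the rule on complements is essential for Theorem 3.4. Place the points $0,1,\dots,\ell+1$ on a line, and require each tour to contain one of the depots $0$ and $\ell+1$. The admissible sets are closed under unions, but not under complements. The natural relaxation asks that $x(\delta(S))\ge2$ for every non-empty set $S$ without a depot. It has value at most $\ell+1$, whereas every solution has length at least $2\ell$.

Thirdly, relaxation (1) cannot certify a ratio below 4/3 for Δ-3DM, as $3n$ equally spaced points on a cycle show. Certifying exactly 4/3 would have a consequence in graph theory. Consider the shortest path metric of a triangle-free 3-connected cubic graph on $3n$ nodes. Giving every edge of the graph the value 2/3 is feasible for (1) and costs $3n$. A partition into triples of total perimeter at most $4n$ is a partition of the graph into paths on three nodes. Such a bound would therefore prove the conjecture of Akiyama and Kano (1985) on these partitions for triangle-free graphs.

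The following questions remain.

- Can Δ-3DM be approximated within 4/3, perhaps by a stronger relaxation?
- Is the integrality gap of (1) for arbitrary balanced families equal to its gap for the TSP?
- Can the ratio 3/2 for BTC be reached without solving a linear program?

## References

Ahmadi A, Gholami I, Hajiaghayi M, Jabbarzade P, Mahdavi M (2025) Breaking a long-standing barrier: 2−ε approximation for Steiner forest. In: Proceedings of FOCS 2025

Akiyama J, Kano M (1985) Factors and factorizations of graphs: a survey. J Graph Theory 9:1–42

An H-C, Kleinberg R, Shmoys DB (2015) Improving Christofides' algorithm for the s-t path TSP. J ACM 62(5):34

Chekuri C, Shepherd FB (2009) Approximate integer decompositions for undirected network design problems. SIAM J Discret Math 23:163–177

Christofides N (1976) Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Carnegie Mellon University

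Cornuéjols G, Nemhauser GL (1978) Tight bounds for Christofides' traveling salesman heuristic. Math Program 14:116–121

Crama Y, Spieksma FCR (1992) Approximation algorithms for three-dimensional assignment problems with triangle inequalities. Eur J Oper Res 60:273–279

Edmonds J, Johnson EL (1973) Matching, Euler tours and the Chinese postman. Math Program 5:88–124

Fernandes CG, Lintzmayer CN, Moura PFS (2022) Approximations for the Steiner multicycle problem. In: Proceedings of LATIN 2022

Gabow HN, Goemans MX, Williamson DP (1998) An efficient approximation algorithm for the survivable network design problem. Math Program 82:13–40

Goemans MX, Williamson DP (1995) A general approximation technique for constrained forest problems. SIAM J Comput 24:296–317

Gomory RE, Hu TC (1961) Multi-terminal network flows. J Soc Ind Appl Math 9:551–570

Goossens D, Polyakovskiy S, Spieksma FCR, Woeginger GJ (2012) Between a rock and a hard place: the two-to-one assignment problem. Math Meth Oper Res 76:223–237

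Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Gupta A, Traub V (2025) Steiner forest: a simplified better-than-2 approximation. arXiv:2511.18460

Hoogeveen JA (1991) Analysis of Christofides' heuristic: some paths are more difficult than cycles. Oper Res Lett 10:291–295

Jain K (2001) A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica 21:39–60

Karlin AR, Klein N, Oveis Gharan S (2021) A (slightly) improved approximation algorithm for metric TSP. In: Proceedings of STOC 2021

Lovász L (1976) On some connectivity properties of Eulerian graphs. Acta Math Acad Sci Hung 28:129–138

Mader W (1978) A reduction method for edge-connectivity in graphs. Ann Discret Math 3:145–164

Magyar G, Johnsson M, Nevalainen O (2000) An adaptive hybrid genetic algorithm for the three-matching problem. IEEE Trans Evol Comput 4:135–146

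Monnot J, Toulouse S (2008) Approximation results for the weighted P4 partition problem. J Discret Algorithms 6:299–312

Pereira VNG, San Felice MC, Hokama PHDB, Xavier EC (2018) The Steiner multi cycle problem with applications to a collaborative truckload problem. In: Proceedings of SEA 2018

Serdyukov AI (1978) On some extremal walks in graphs (in Russian). Upravlyaemye Sistemy 17:76–79

Wolsey LA (1980) Heuristic analysis, linear programming and branch and bound. Math Program Study 13:121–134
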